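# Private Federated Control in Markov Decision Processes: No Speedup in Fewer Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rounds are needed to solve an MDP whose states are divided among $N$ agents who must keep their experience private. The FedQ protocol of Jin, Peng, Zhang and Zhang contracts the error by a factor $\gamma_{\rm fed}$ per round, which is determined by the leakage probability, and gives each agent an $N$-fold saving in samples. We show that no differentially private protocol improves on this factor while keeping the saving, even with messages of unlimited length. With fewer than half of FedQ's rounds, the saving vanishes altogether. In $R$ such rounds with synchronous sampling, the worst-case sample complexity of each agent is $(|\mathcal S||\mathcal A|)^{1+\Theta(1/R)}$ for every $N\ge2$, more than one agent needs to solve the whole MDP. Two private protocols give the matching upper bounds.

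## 1 Introduction

Large control problems are often spread over devices that each observe one region of the state space and may not pool their records. Jin et al. [1] call this setting federated control. Their protocol, FedQ, alternates between solving local MDPs and exchanging values. If no action leaves its region with probability above $p$, each round multiplies the error by at most
$$\gamma_{\rm fed}=\frac{\gamma p}{1-\gamma+\gamma p}.$$
Put $H=1/(1-\gamma)$. With exact local solutions, FedQ reaches accuracy $\varepsilon$ once the number of rounds exceeds
$$R^\star=\frac{\log(H/(2\varepsilon))}{\log(1/\gamma_{\rm fed})}=\tilde O(1+pH).$$
When the regions have equal size, each agent's sample complexity is proportional to $|\mathcal S||\mathcal A|/N$. This is called linear speedup.

If agents could upload their samples, one round would give linear speedup. The reason for interaction in [1] is privacy, but privacy is not formalized there. We require the transcript to be differentially private, place no other restriction on it, and ask whether $R^\star$ rounds are necessary.

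Existing lower bounds rest on other restrictions. Salgia and Chi [2] prove that $\tilde\Omega(H)$ rounds are needed for a speedup within a class of Q-learning algorithms whose agents all see every state. Shihab [3] treats partitioned states and unlimited messages, but lets only neighbouring machines communicate, so that bound disappears when there is a server. In local privacy, Joseph, Mao and Roth [4] separate $k$ from $k+1$ rounds for pointer chasing, with users who hold one record and speak once. Auddy, Cai and Chakraborty [5] study the value of interaction in private vertical regression. Our agents hold many records, compute on them jointly and reuse them in every round.

Our contributions, for fixed $\gamma,p,\varepsilon,R$ and privacy level, are as follows.

- **No speedup.** If $R<R^\star/2$, then for every $N\ge2$ each agent needs $(|\mathcal S||\mathcal A|)^{1+\Omega(1/R)}$ synchronous samples (Theorem 5.1).
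- **An exact threshold.** Linear speedup fails by a factor polynomial in $N$ for every $R<R^\star$, even with adaptive sampling (Theorem 5.2). A private form of FedQ achieves it for every $R>R^\star$ (Theorem 5.3).
- **A matching protocol below the threshold.** For every $R\ge1$ and every leakage probability, $\tilde O(|\mathcal S|^{1+1/R}|\mathcal A|)$ samples per agent suffice (Theorem 5.4).

## 2 Preliminaries

In this section we recall empirical MDPs, the guarantees of FedQ and differential privacy.

### 2.1 Classical Control and Empirical MDPs

Let $\langle\mathcal S,\mathcal A,\mathcal R,\mathcal P,\gamma\rangle$ be a finite MDP with rewards in $[0,1]$ and optimal values $Q^\star,V^\star$. *Synchronous sampling* draws $n$ independent next states for every pair $(s,a)$. We write $\widehat P$ for the empirical kernel and $\widehat Q,\widehat V$ for the optimal values under it.

**Lemma 2.1** (Azar, Munos and Kappen [6]). *There is an absolute constant $C$ such that, for $\varepsilon,\beta\in(0,1)$ and $n\ge CH^3\varepsilon^{-2}\log(C|\mathcal S||\mathcal A|/\beta)$, we have $\|\widehat Q-Q^\star\|_\infty\le\varepsilon$ with probability at least $1-\beta$.*

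### 2.2 Federated Control and FedQ

A federated control problem also specifies regions $\mathcal S_1,\dots,\mathcal S_N$. We take them to partition $\mathcal S$. The problem has *leakage at most* $p\in(0,1]$ if $\mathcal P(\mathcal S\setminus\mathcal S_k\mid s,a)\le p$ whenever $s\in\mathcal S_k$. By the contraction lemmas of [1], FedQ with exact local solutions, started at $Q_0\equiv H/2$, has error at most
$$\varepsilon_R:=\gamma_{\rm fed}^R\,H/2$$
after $R$ rounds. Note that $\varepsilon_R>\varepsilon$ exactly when $R<R^\star$.

### 2.3 Differential Privacy

A randomized map $M$ is $(\alpha,\delta)$-differentially private if $\mathbb P(M(x)\in U)\le e^\alpha\,\mathbb P(M(x')\in U)+\delta$ for all events $U$ and all inputs $x,x'$ that differ in one entry. The property is preserved by mixtures and post-processing, and the parameters add under adaptive composition [7].

## 3 Private Federated Control

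In this section we define private protocols and then describe the problems used in our lower bounds.

### 3.1 General Problem Formulation

The sets $\mathcal S,\mathcal A$, the regions, $\gamma$ and $p$ are public. Agent $k$ knows the rewards on $\mathcal S_k\times\mathcal A$ and holds a table $\mathcal D_k$ of $n$ samples for each of these pairs.

In each of $R$ rounds, all agents simultaneously post a message. It may depend arbitrarily on the sender's rewards and table, on private and public coins, and on earlier messages. The server then computes an estimate $Q_R$ from the transcript, which includes the public coins.

The protocol is *$(\alpha,\delta)$-private* if, for every $k$, the map from $\mathcal D_k$ to the transcript is $(\alpha,\delta)$-differentially private when the rewards and the other tables are fixed. This is record-level privacy between silos, as in Lowy and Razaviyayn [8].

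### 3.2 Layered Problems

Fix an integer $q\ge2$. A *layered problem* is a random instance whose states form layers $0,\dots,R$, with no region meeting two consecutive layers. Absorbing states with reward zero may be added as padding.

Layer $l$ contains *gates* $(l,i,c)$, where $i\in I_l$ is the *column* and $c\in\mathbb Z_q$. It has a random *secret* $z_l:I_l\to\mathbb Z_q$, and the secrets are independent. A gate is *good* if $c=z_l(i)$ and *bad* otherwise. All states of layer $0$ are absorbing. The reward is $1$ at the good gates of layer $0$ and $0$ everywhere else.

In a layer $l\ge1$, a fixed set of pairs is *leaky*, and the other pairs have fixed deterministic transitions inside their regions. A leaky pair stays at its state with probability $1-p$. Otherwise it exits to layer $l-1$ in one of two ways.

- A *blank* pair exits to a uniformly random gate.
- A pair with *offset* $b$ exits to $(l-1,\,i,\,z_{l-1}(i)+b)$, with $i$ uniform in $I_{l-1}$.

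The secret $z_l$ determines which pairs of layer $l$ have offsets. The offsets may be random, independently of the secrets and across agents and layers. Every layered problem has leakage at most $p$.

Once $z_{l-1}$ is public, an agent can recognize its pairs with offsets and so learn its part of $z_l$. We will show that private messages sent before then are almost useless for this purpose.

## 4 Two Private Protocols

In this section we give one protocol for each side of the threshold. Both take an accuracy $\varepsilon$ and a failure probability $\beta$ as parameters.

### 4.1 PFedQ: Private Federated-Q Protocol

PFedQ runs FedQ twice, monotonically from below and from above. Each value then moves by at most $H$ in total, which allows the use of binary-tree counters [9, 10]. Monotone iterates also underlie variance-reduced value iteration [11]. Set
$$E=\lceil H\log(2RH/\varepsilon)\rceil,\quad T=RE,\quad \ell=\lfloor\log_2T\rfloor+1,\quad \lambda=\frac{4\ell H}{n\alpha},\quad \eta=\ell\lambda\log\frac{12T|\mathcal S||\mathcal A|}{\beta}.$$

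For either run, let $v_0$ be the constant initial vector and $v_t$ the vector an agent holds at the start of its $t$-th local step. For each of its pairs and each dyadic interval $(t',t]\subseteq(0,T]$, the agent records at step $t$ the number
$$\widehat P_{s,a}(v_t-v_{t'})+\mathrm{Laplace}(\lambda).$$
Its *tree estimate* of $\widehat P_{s,a}v_t$ is the initial constant plus the records of the at most $\ell$ intervals in the dyadic decomposition of $(0,t]$.

> **Algorithm 1 (PFedQ).** Every agent starts with $\underline V\equiv0$ and $\overline V\equiv H$ on $\mathcal S$. In each round, agent $k$ repeats the following $E$ times for all $(s,a)\in\mathcal S_k\times\mathcal A$.
>
> 1. Form tree estimates $\underline Y,\overline Y$ of $\widehat P\underline V,\widehat P\overline V$.
> 2. Set $\underline Q=\mathcal R+\gamma\underline Y-\eta$ and $\overline Q=\mathcal R+\gamma\overline Y+\eta$.
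> 3. Set $\underline V(s)\leftarrow\max\{\underline V(s),\max_a\underline Q(s,a)\}$ and $\overline V(s)\leftarrow\min\{\overline V(s),\max_a\overline Q(s,a)\}$. Clip both to $[0,H]$.
>
> It then posts its entries of $\underline V,\overline V,\underline Q,\overline Q$ and copies those of the other agents. The output is $Q_R=(\underline Q+\overline Q)/2$.

### 4.2 FedS: Federated Surrogate Protocol

In FedS, the agents publish surrogate kernels that are accurate on a public list of value vectors, apart from a few pairs for each vector. The iterates of value iteration can then be described by these exceptions alone. This gives a shorter list, and so fewer exceptions in the next round. For this protocol, set
$$\eta=\frac{\varepsilon}{20RH},\quad \theta=\frac\eta H,\quad T=\Big\lceil H\log\frac{4H}{\varepsilon}\Big\rceil,\quad B=\Big\lfloor\frac{8\log|\mathcal S|}{\theta^2}\Big\rfloor+1,\quad \alpha_0=\frac{\alpha}{4R(B+\log(R/\delta))}.$$
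We index pairs by $i$. The local routine adapts MWEM [12].

> **Algorithm 2 (Surrogate$(\mathcal V,\kappa)$, for a finite $\mathcal V\subset[0,H]^{\mathcal S}$).** For each of the agent's pairs, let $\widetilde P_i$ be uniform on $\mathcal S$. A pair is *active* until it has been updated $B$ times. Repeat:
>
> 1. Draw $v\in\mathcal V$ and $\sigma\in\{-1,0,1\}^{\text{active pairs}}$ with probability proportional to
> $$\exp\Big(\alpha_0n\sum_i\big[\sigma_i(\widehat P_i-\widetilde P_i)v/H-|\sigma_i|\theta/2\big]\Big).$$
> 2. If $\sigma=0$, return $\widetilde P$. Otherwise, for each $i$ with $\sigma_i\ne0$, multiply $\widetilde P_i(s')$ by $e^{\theta\sigma_iv(s')/H}$ for all $s'$ and renormalize.

Here $\kappa$ is the number of exceptions tolerated in the analysis. Put $\kappa_r=|\mathcal S|^{1-r/R}$ and $\Gamma=\eta\mathbb Z\cap[0,H]$. For $u\in\Gamma^{\mathcal S\times\mathcal A}$, let $\mathcal B(u)(s)$ be $\max_a[\mathcal R(s,a)+\gamma u(s,a)]$ rounded down to $\Gamma$.

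> **Algorithm 3 (FedS).** Let $\mathcal V_0=\Gamma^{\mathcal S}$ and $u_0(v)\equiv0$. The rewards are posted in round $1$. In round $r=1,\dots,R$:
>
> 1. Every agent posts the result of Surrogate$(\mathcal V_{r-1},\kappa_r)$. Together these form a kernel $\widetilde P^r$.
> 2. Define $u_r(v)_i=u_{r-1}(v)_i$ if this number is within $2r\eta$ of $\widetilde P^r_iv$. Otherwise let $u_r(v)_i$ be $\widetilde P_i^rv$ rounded down to $\Gamma$.
> 3. An *$r$-move* takes $v$ to $\mathcal B(u)$, for any $u\in\Gamma^{\mathcal S\times\mathcal A}$ that differs from $u_r(v)$ in at most $NR\kappa_r$ entries. Let $\mathcal V_r$ be the set of vectors reachable from $0$ in at most $T$ such moves.
>
> The server sets $v_0=0$ and $v_{t+1}=\mathcal B(u_R(v_t))$, and outputs $Q_R=\mathcal R+\gamma\widetilde P^Rv_T$.

## 5 Analysis of Private Protocols

In this section we show that a private protocol uncovers one layer per round, derive the lower bounds, and state the guarantees of the two protocols. The proofs are in Appendices A–D.

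### 5.1 One Layer per Round

The first lemma says that one agent's private output barely distinguishes offset pairs from blank pairs, even to an observer who is told the secret afterwards.

**Lemma 5.1** (One private agent). *Let $\Omega=I\times\mathbb Z_q$ and let $M$ be $(\alpha,\delta)$-differentially private on $\Omega^m$. Let $z:I\to\mathbb Z_q$ and $b\in\mathbb Z_q^m$ be random and independent. Let $X$ be uniform on $\Omega^m$, and let $X^z_j=(i_j,z(i_j)+b_j)$ with independent uniform columns $i_j$. Define*
$$L_z(\tau)=\frac{\mathbb P(M(X^z)=\tau\mid z)}{\mathbb P(M(X)=\tau)}.$$
*Suppose $G\subseteq\Omega^m$ and $\rho\ge0$ are such that, for all $x,x'\in G$, the law of $z$ on the columns occurring in $x$ or $x'$ is pointwise within a factor $1\pm\rho$ of uniform. Put*
$$\mu=\mathbb P(X\notin G)+2m\delta,\qquad \zeta=4e^{1+\alpha}qm/\sqrt{|I|}.$$
*Let $\nu=2$ if every $b_j$ is marginally uniform, and $\nu=1$ otherwise. If $\zeta\le1/2$, then for $\tau=M(X)$ independent of $z$,*
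$$\mathbb E\big(1-\sqrt{L_z(\tau)}\big)^2\le3\mu(qm)^{2\nu-1}+10\zeta^{2\nu}+7\rho .$$

The second lemma combines these bounds over agents and rounds, in the spirit of round elimination for pointer chasing [13].

**Lemma 5.2** (Round elimination). *Consider a layered problem. For each $l\ge1$ and each value of $z_l$, apply Lemma 5.1 with $z=z_{l-1}$ to every agent that has offset pairs in layer $l$, taking $n$ exit points per offset pair. Suppose the hypotheses hold and the bounds sum over agents to at most $h$. Then any function of the transcript of an $(\alpha,\delta)$-private $R$-round protocol equals $z_R$ with probability at most*
$$\max_z\mathbb P(z_R=z)+4R\sqrt h .$$

### 5.2 Lower Bounds on Sample Complexity

In both theorems, $\gamma\in(0,1)$, $p\in(0,1]$, $R\ge1$, $\alpha>0$ and $\xi\in(0,1)$ are arbitrary, and $\delta\le|\mathcal S|^{-2}$. The probabilities include the random instance, so each protocol fails at least as often on some fixed instance.

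**Theorem 5.1** (No speedup). *For every $N\ge2$ there are arbitrarily large layered problems, with $N$ regions of equal size, on which every $(\alpha,\delta)$-private $R$-round protocol with*
$$n\le N\,(|\mathcal S||\mathcal A|)^{1/(31R)}$$
*has $\|Q_R-Q^\star\|_\infty\ge(1-\xi)\gamma^R\varepsilon_R$ with probability at least $1-\xi$. One of these problems has $|\mathcal S||\mathcal A|\le C(R,\alpha,\xi)N^{30}$.*

***Remark*** 1: The theorem rules out accuracy $\varepsilon$ whenever $\gamma^R\varepsilon_R>\varepsilon$. Since
$$\frac{\log(1/\gamma)}{\log(1/\gamma_{\rm fed})}\le\min\Big\{1,\ p+\frac{1-\gamma}{\gamma}\Big\},$$
this holds for $R<R^\star/\min\{2,\,p+1/\gamma\}$. For small leakage and a long horizon, that is nearly the whole range $R<R^\star$. Each agent then needs more than $(|\mathcal S||\mathcal A|)^{1+1/(31R)}$ samples. By Lemma 2.1, one agent with access to all states needs only a nearly linear number.

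The next theorem removes the factor $\gamma^R$, at the price of a smaller power of $N$.

**Theorem 5.2** (Exact threshold). *Let $q=\lceil R/\xi\rceil$, and suppose*
$$1\le n\le c\,e^{-\alpha}q^{-3}N^{1/4}$$
*for a sufficiently small absolute constant $c$. There is a layered problem with $N$ single-state regions and $q$ actions on which every $(\alpha,\delta)$-private $R$-round protocol has $\|Q_R-Q^\star\|_\infty\ge(1-\xi)\varepsilon_R$ with probability at least $1-\xi$.*

***Remark*** 2: An agent that adaptively draws $n$ samples in total can read them from its table. So Theorem 5.2 also forces $\Omega(N^{1/4})$ samples per agent under adaptive sampling. Linear speedup would allow only polylogarithmically many here.

### 5.3 Sample Complexity of PFedQ and FedS

Let $\varepsilon,\beta,\delta\in(0,1)$ and $\alpha\in(0,1]$. The notation $\tilde O$ hides powers of logarithms of $|\mathcal S|,|\mathcal A|,H,R,1/\varepsilon,1/\beta$ and $1/\delta$.

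**Theorem 5.3** (Sample complexity of PFedQ). *PFedQ is $(\alpha,0)$-private. On every problem with leakage at most $p$,*
$$n=\tilde O\Big(\frac{H^3}{\varepsilon^2}+\frac{H^2}{\alpha\varepsilon}\Big)$$
*samples per pair suffice for $\|Q_R-Q^\star\|_\infty\le\varepsilon_R+\varepsilon$ with probability at least $1-\beta$.*

***Remark*** 3: By Theorems 5.2 and 5.3, the infimum of the errors attainable in $R$ private rounds with linear speedup is exactly $\varepsilon_R$. The sample bound also improves on FedQ with an optimal oracle, for which [1] obtains $\tilde O((1+pH)^3H^3/\varepsilon^2)$ per pair without privacy.

**Theorem 5.4** (Sample complexity of FedS). *For every $R\ge1$, FedS is $(\alpha,\delta)$-private. On every problem,*
$$n=\tilde O\Big(N|\mathcal S|^{1/R}\cdot\frac{R^5H^7}{\alpha\varepsilon^3}\Big)$$
*samples per pair suffice for $\|Q_R-Q^\star\|_\infty\le\varepsilon$ with probability at least $1-\beta$.*

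***Remark*** 4: This matches Theorem 5.1 up to the constant in the exponent $\Theta(1/R)$. FedS takes exponential time, and its purpose is to show how far the lower bound can go.

## 6 Conclusion

We have shown that $\gamma_{\rm fed}$ is the best contraction factor available to any private protocol with linear speedup. With fewer than $R^\star/2$ rounds, the worst-case number of samples per pair is $N(|\mathcal S||\mathcal A|)^{\Theta(1/R)}$, so dividing the states among more agents saves nothing. Under adaptive sampling, and for the values $R<R^\star$ not covered by Remark 1, we prove only the loss $N^{1/4}$ and do not know the right exponent. Our lower bounds concern an unbounded observer of the whole transcript, so they do not cover cryptographic protocols.

## Appendix A: Properties of Private Transcripts

We write the proofs for countable sets of transcripts. There are finitely many inputs, so the general case is the same with densities in place of probabilities.

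### Proof of Lemma 5.1

**Truncating the posterior.** We use the link between privacy and Santha–Vazirani sources from [14]. Put $\Lambda=2e^\alpha$. Let $U_j$ be the set of $(x_{\le j},\tau)$ with
$$\mathbb P(X_j=x_j\mid X_{<j}=x_{<j},\,M(X)=\tau)>\Lambda/|\Omega|,$$
and let $u_j=\mathbb P((X_{\le j},M(X))\in U_j)$. Obtain $X'$ from $X$ by resampling entry $j$. Then $X_j$ is uniform and independent of $(X_{<j},M(X'))$, which has the law of $(X_{<j},M(X))$. By privacy and the definition of $U_j$,
$$u_j\le e^\alpha\,\mathbb P((X_{\le j},M(X'))\in U_j)+\delta\le e^\alpha u_j/\Lambda+\delta .$$
Hence $u_j\le2\delta$.

Call $(x,\tau)$ *regular* if $x\in G$ and $(x_{\le j},\tau)\notin U_j$ for all $j$. The pair $(X,M(X))$ is irregular with probability at most $\mu$. Let $f_\tau(x)=\mathbb P(X=x\mid\tau)$ for regular $(x,\tau)$, and $f_\tau(x)=0$ otherwise. Then
$$f_\tau(x)\le\prod_j\min\{\mathbb P(x_j\mid x_{<j},\tau),\ \Lambda/|\Omega|\}.$$
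Summing out coordinates from last to first shows that
$$\text{the marginal of } f_\tau \text{ on any } d \text{ coordinates is at most } \Lambda^d \text{ times the uniform law.}\tag{1}$$

Put $g_j(i,c)=q\mathbf 1\{c=z(i)+b_j\}-1$, so $|g_j|\le q$. Given $z$, the density of $X^z$ with respect to $X$ is $\mathbb E_b\prod_j(1+g_j(x_j))$. Therefore
$$L_z(\tau)\ge F:=\sum_xf_\tau(x)\,\mathbb E_b\prod_j(1+g_j(x_j))\ge0 .$$
We have $\mathbb EL_z=1$. Also $2-2\sqrt y=(1-y)+(1-\sqrt y)^2\le(1-y)+(1-y)^2$ for $y\ge0$. Thus
$$\mathbb E(1-\sqrt{L_z})^2\le\mathbb E(1-F)+\mathbb E(1-F)^2=2-3\,\mathbb EF+\mathbb EF^2.\tag{2}$$

**Bounding each degree.** Suppose first that $z$ is a uniformly random function. Expand $F=\sum_{d=0}^mF_d$, where
$$F_d=\sum_xf_\tau(x)\Phi_d(x),\qquad\Phi_d(x)=\mathbb E_b\sum_{|J|=d}\prod_{j\in J}g_j(x_j).$$
Fix $\tau$, $b$ and a set $J$ of size $d\ge1$. The expectation $\mathbb E_z\prod_{j\in J}g_j(x_j)g_j(x'_j)$ vanishes if some column occurs exactly once among these $2d$ entries. Otherwise there are at most $d$ distinct columns, and its absolute value is at most $q^{2d}$.

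The probability that $2d$ independent uniform columns take at most $d$ values is at most $\binom{2d}d(d/|I|)^d\le(4d/|I|)^d$. By (1),
$$\mathbb E_z\Big(\sum_xf_\tau(x)\prod_{j\in J}g_j(x_j)\Big)^2\le(\Lambda q)^{2d}(4d/|I|)^d .$$
Minkowski's inequality and $\binom md\le(em/d)^d$ give $\|F_d\|_2\le\zeta^d$, with the norm taken over $(\tau,z)$.

**Summing the degrees.** If every $b_j$ is uniform, then $\Phi_1\equiv0$. Also $0\le F_0\le1$ and $\mathbb E(1-F_0)\le\mu$. Hence
$$\mathbb E(1-F)^2\le(\sqrt\mu+2\zeta^\nu)^2\le2\mu+8\zeta^{2\nu}.$$
For $d\ge1$ and every $z$ we have $\mathbb E_X\Phi_d(X)=0$ and $|\Phi_d|\le(qm)^d$. Deleting the irregular pairs therefore leaves $|\mathbb EF_d|\le\mu(qm)^d$. We use this for $d<2\nu$, and $|\mathbb EF_d|\le\zeta^d$ for larger $d$, to get
$$\mathbb E(1-F)\le2\mu(qm)^{2\nu-1}+2\zeta^{2\nu}.$$
Since $qm\ge2$, the right side of (2) is at most $3\mu(qm)^{2\nu-1}+10\zeta^{2\nu}$.

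**General secrets.** Both $F$ and $F^2$ are sums of nonnegative terms, each of which reads $z$ only on the columns of one or two members of $G$. Replacing the uniform law of $z$ by its actual law thus changes their means by factors within $1\pm\rho$. Under the uniform law, $\mathbb EF\le1$ and $\mathbb EF^2\le(1+2\zeta)^2\le4$. So the right side of (2) increases by at most $7\rho$. ∎

### Proof of Lemma 5.2

**Notation and hybrids.** Generate each sample of a leaky pair from an exit point and an independent coin that decides whether to leave. Changing one exit point changes at most one table entry. Let $X_l$ collect the exit points of layer $l\ge1$, and let $X_0$ be the rewards of layer $0$.

For $-1\le t\le R$, let $\mathbb P_t$ be the experiment in which $X_0,\dots,X_t$ are genuine and higher layers are blank. A blank layer has independent uniform exit points, or zero rewards if it is layer $0$.

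Let $\tau_t$ be the transcript after $t$ rounds, and put $Y_t=(z_0,\dots,z_R,X_0,\dots,X_{t-1})$. Let $\Delta_t$ be the total variation distance between the laws of $(Y_t,\tau_t)$ under $\mathbb P_t$ and $\mathbb P_{t-1}$. Then $\Delta_0=0$. We prove that
$$\Delta_t\le\Delta_{t-1}+4\sqrt h.\tag{3}$$
The lemma follows, because $\tau_R$ is independent of $z_R$ under $\mathbb P_{R-1}$.

**Removing one layer.** Call the agents with states in layer $t$ *owners*. Let $\omega$ consist of $\tau_{t-1}$ and the owners' messages in round $t$.

Given $Y_t$, or given $Y_{t-1}$, the agents' inputs are independent in each experiment. The conditional probability of a transcript is therefore a product of a factor for the public coins and one factor per agent. An agent's factor is the probability that it produces its own messages when fed those of the others.

The variable $Y_t$ has the same law under $\mathbb P_t$ and $\mathbb P_{t-1}$, and only the owners' factors differ. So the likelihood ratio of $(Y_t,\tau_t)$ is a product $L=\prod_kL_k$ over owners, and $\Delta_t=\mathbb E_{t-1}(1-L)_+$. Owners have no states in layer $t-1$, so $L$ is a function of $(Y_{t-1},\omega)$.

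For the same reason, the owners' factors agree under $\mathbb P_{t-1}$ and $\mathbb P_{t-2}$. Hence so does the conditional law of $\omega$ given $(Y_{t-1},\tau_{t-1})$. The two laws of $(Y_{t-1},\omega)$ are thus at distance $\Delta_{t-1}$, and
$$\Delta_t\le\Delta_{t-1}+\mathbb E_{t-2}(1-L)_+.\tag{4}$$

All remaining expectations are under $\mathbb P_{t-2}$. Fix every component of $Y_{t-1}$ except $z_{t-1}$, which is independent of them. The map from the exit points of owner $k$'s offset pairs in layer $t$ to $\omega$ is differentially private and does not depend on $z_{t-1}$. By the factorization, its likelihood ratio in Lemma 5.1 is $L_k$. An owner without offset pairs has $L_k=1$. Hence
$$\psi:=\sum_k(1-\sqrt{L_k})^2\quad\text{satisfies}\quad\mathbb E\psi\le h .$$

**Combining the owners.** We need a form of the Hellinger subadditivity of [15, 16], which we prove directly. Put $\bar L=\prod_k(1+L_k)/2$. This is the likelihood ratio when each owner independently receives its genuine layer-$t$ input with probability $1/2$. In particular $\mathbb E\bar L=1$.

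For $y=(L_k-1)/2$ we have $\mathbb Ey=0$ and
$$y-\log(1+y)\le\frac{y^2}{1+y}\le(1-\sqrt{L_k})^2.$$
Thus $\mathbb E[-\log\bar L]\le h$, and Pinsker's inequality gives $\mathbb E(1-\bar L)_+\le\sqrt{h/2}$. Moreover,
$$\sqrt L=\bar L\prod_k\Big(1-\frac{(1-\sqrt{L_k})^2}{1+L_k}\Big),$$
so $1-\sqrt L\le(1-\bar L)_++\psi$. Since $(1-L)_+\le2(1-\sqrt L)_+$,
$$\mathbb E(1-L)_+\le\min\{1,\sqrt{2h}+2h\}\le4\sqrt h .$$
With (4), this proves (3). ∎

## Appendix B: Lower Bounds on Sample Complexity

Take $q=\lceil R/\xi\rceil$, so that $(1-1/q)^R\ge1-\xi$. At a state whose pairs are all leaky, the Bellman equation gives
$$V^\star(s)=\gamma_{\rm fed}\max_a\mathbb E[V^\star(\text{exit point of }(s,a))].\tag{5}$$

In both constructions, the good gates of layer $l$ share a value $V_l^+$ and the bad gates share a value $V_l^-$. We have $V_0^+-V_0^-=H$. A blank exit into layer $l$ has mean value $V_l^+-(1-1/q)(V_l^+-V_l^-)$.

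If $\|Q_R-Q^\star\|_\infty<(V_R^+-V_R^-)/2$, then the gate with the largest estimated value in each column of layer $R$ is the good one, so $Q_R$ reveals $z_R$. It therefore suffices to compute this gap and to bound the probability in Lemma 5.2 by $\xi$.

### Proof of Theorem 5.1

**Parameters.** Let $N'=\lfloor N/2\rfloor$. Take any integer $D\ge N^{1/R}$ that is sufficiently large in terms of $R,\alpha,\xi$. Put $w_l=N'D^{R-l}$ and $w=w_0$. Asymptotic notation refers to $w\to\infty$ and is uniform in $N$.

Let $K$ be the least integer with $K!\ge w^4$. Then $K=O(\log w/\log\log w)$, so $q^{2K}=w^{o(1)}$.

We need an almost independent family in the sense of [17]. This is a set $\mathcal F$ of $w^7$ functions $[w^3]\to\mathbb Z_q$ such that, on any set of at most $2K$ points, the law of a uniform member is pointwise within a factor $1\pm w^{-3}$ of uniform. To find one, draw $w^7$ functions independently and uniformly. By the Chernoff bound, a given pattern on a given set violates the requirement with probability at most $2\exp(-wq^{-2K}/3)$. There are $\exp(O(\log^2w))$ sets and patterns, and the functions are distinct with probability $1-o(1)$. So $\mathcal F$ exists.

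**Construction.** Layer $l$ consists of $w_l$ *blocks*. The even layers belong to $N'$ agents and the odd layers to $N'$ other agents. Each agent of the appropriate group holds $D^{R-l}$ blocks of layer $l$.

Let $I_l=[w_l]\times[w^3]$ and $z_l(j,u)=f_{l,j}(u)$, where the $f_{l,j}$ are independent uniform members of $\mathcal F$. Block $j$ contains the gates $(l,(j,u),c)$ and one *hub* for each $f\in\mathcal F$. The action set is $\mathcal F$. For $l\ge1$, the transitions are as follows.

- At the gate $(l,(j,u),c)$, action $f$ moves to hub $f$ of the same block if $f(u)=c$. Otherwise it stays at the gate.
- Every pair at a hub is leaky. In block $j$, action $f_{l,j}$ at hub $f_{l,j}$ has offset $0$. All other leaky pairs are blank.

**Size.** An agent holds at most $2D^R$ blocks of at most $2w^7$ states each. Pad all $N$ regions to $4D^Rw^7$ states. Since $N\le3N'$, we get $|\mathcal S||\mathcal A|\le12w^{15}$. Since $w\le D^{2R}$, for large $w$ we have
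$$N'D\ge\tfrac13Nw^{1/(2R)}\ge N(12w^{15})^{1/(31R)}\ge n .$$
The smallest admissible $D$ gives $w=O(N^2)$, and hence $|\mathcal S||\mathcal A|=O(N^{30})$.

**Values.** A gate can reach hub $f_{l,j}$ of its block exactly when it is good. Every bad gate can reach some other hub, by the choice of $\mathcal F$. By (5),
$$V_l^+-V_l^-=\gamma\gamma_{\rm fed}(1-1/q)(V_{l-1}^+-V_{l-1}^-).$$
Thus $(V_R^+-V_R^-)/2\ge(1-\xi)\gamma^R\varepsilon_R$.

**Applying the lemmas.** An owner of layer $l$ has $m=nD^{R-l}\le w_{l-1}$ exit points from offset pairs. Let $G$ be the set of $m$-tuples that visit each block of layer $l-1$ at most $K$ times. Then
$$\mathbb P(X\notin G)\le w_{l-1}\binom mKw_{l-1}^{-K}\le\frac{w}{K!}\le w^{-3}.$$
Two tuples in $G$ use at most $2K$ columns of each block, and the blocks have independent secrets. As there are at most $w$ blocks, Lemma 5.1 applies with $\rho=2w^{-2}$ and $\nu=1$.

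We have $\delta\le w^{-14}$, so $\mu qm=O(w^{-2})$. Also $\zeta^2=O(m^2/(w_{l-1}w^3))=O(w^{-2})$. Summing over the $N'\le w$ owners gives $h=O(1/w)$. By Lemma 5.2, $z_R$ is recovered with probability at most $w^{-7}+O(w^{-1/2})\le\xi$. ∎

### Proof of Theorem 5.2

**Construction.** Let $w=\lfloor N/((R+1)q)\rfloor$. The hypothesis gives $N\ge c^{-4}q^{12}$, so $w\ge N/(4q^2)\ge2$. Take $I_l=[w]$, uniform secrets and $\mathcal A=\mathbb Z_q$. Each gate is its own region, and the remaining agents receive one padding state each.

In layers $l\ge1$, all pairs are leaky. At a bad gate they are all blank. At a good gate $y$, action $a$ has offset $a+b_y$, where the $b_y$ are independent and uniform in $\mathbb Z_q$.

**Values.** Every good gate has an action with offset $0$. By (5),
$$V_l^+-V_l^-=\gamma_{\rm fed}(1-1/q)(V_{l-1}^+-V_{l-1}^-).$$
Thus $(V_R^+-V_R^-)/2\ge(1-\xi)\varepsilon_R$.

**Applying the lemmas.** Each of the $w$ good gates of a layer has $m=qn$ exit points with marginally uniform offsets. For small $c$ we have $\zeta=4e^{1+\alpha}q^2n/\sqrt w\le1/2$. Apply Lemma 5.1 with $G=\Omega^m$, $\rho=0$ and $\nu=2$. Since $\delta\le w^{-2}$, we may take
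$$h=w(6q^3m^4\delta+10\zeta^4)\le\frac{Ce^{4\alpha}q^8n^4}{w}\le\frac{4Cc^4}{q^2}$$
for an absolute constant $C$. For small $c$ this gives $4R\sqrt h\le\xi/2$. Finally, $\max_z\mathbb P(z_R=z)=q^{-w}\le\xi/2$. ∎

## Appendix C: Sample Complexity of PFedQ

### Proof of Theorem 5.3

**Privacy.** The transcript is a function of the rewards and the noisy records. Fix the values of all agents' records. This fixes every vector $v_t$, and each coordinate of $v_t$ is monotone in $t$ and lies in $[0,H]$.

The joint density of the records is a product of Laplace densities with centres $\widehat P_{s,a}(v_t-v_{t'})$. Changing one sample affects the centres of one pair. The dyadic intervals of a given length are disjoint, so their centres move by at most $2H/n$ in total. There are $\ell$ lengths and two runs. The density therefore changes by a factor of at most $\exp(4\ell H/(n\lambda))=e^\alpha$.

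**Bracketing.** There are at most $4T|\mathcal S||\mathcal A|$ records. With probability at least $1-\beta/3$, every noise term has absolute value at most $\eta/\ell$, so every tree estimate has error at most $\eta$. On this event, induction gives
$$\underline V\le\widehat V\le\overline V,\qquad\underline Q\le\widehat Q\le\overline Q .$$
At each step we also have $\overline Q-\underline Q\le\gamma\widehat P(\overline V-\underline V)+4\eta$. After the update, $(\overline V-\underline V)(s)\le\max_a(\overline Q-\underline Q)(s,a)$ on the agent's region.

**Contraction.** Let $\hat p$ be the larger of $p$ and the maximum leakage of $\widehat P$, and let $\hat\gamma$ be the value of $\gamma_{\rm fed}$ at $\hat p$. Suppose $\overline V-\underline V\le G_0+4\eta H$ everywhere at the start of a round. By induction, after $j$ local steps both gaps on the agent's region are at most $G_j+4\eta H$, where
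$$G_j=\gamma(1-\hat p)G_{j-1}+\gamma\hat pG_0\le G_0 .$$
Solving the recursion gives $G_E\le\min\{1,\hat\gamma+\gamma^E\}\,G_0$. In the first round we may take $G_0=H$. Therefore
$$\|Q_R-\widehat Q\|_\infty\le\tfrac H2\hat\gamma^R+\tfrac H2R\gamma^E+2\eta H.\tag{6}$$
The second term is at most $\varepsilon/4$ by the choice of $E$. So is the third, once
$$n\ge\frac{32\ell^2H^2}{\alpha\varepsilon}\log\frac{12T|\mathcal S||\mathcal A|}{\beta}.$$

**Empirical leakage.** Put $\iota=\log(3|\mathcal S||\mathcal A|/\beta)$. By Bernstein's inequality, $\hat p\le p+\sqrt{2p\iota/n}+\iota/n$ with probability at least $1-\beta/3$.

Write $x=\gamma pH$, so that $\gamma_{\rm fed}=x/(1+x)$. Since $Ry^{R-1}(1-y)\le1$ on $[0,1]$, the derivative of $(x/(1+x))^R$ is at most $1/(1+x)$. Using $1+x\ge2\sqrt x$, we get
$$\hat\gamma^R-\gamma_{\rm fed}^R\le\frac{\gamma H(\hat p-p)}{1+x}\le\sqrt{\frac{H\iota}{2n}}+\frac{H\iota}n .$$
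For $n\ge8H^3\iota/\varepsilon^2$, the first term of (6) is thus at most $\varepsilon_R+\varepsilon/4$. Lemma 2.1 with parameters $\varepsilon/4$ and $\beta/3$ completes the proof. ∎

## Appendix D: Sample Complexity of FedS

In this appendix, $m=|\mathcal S||\mathcal A|$.

**Lemma D.1** (Properties of Surrogate). *Algorithm 2 is $(\alpha/R,\delta/R)$-differentially private. Except with probability*
$$(mB+1)\big(2m\,e^{-\alpha_0n\theta/4}+|\mathcal V|\,e^{-\alpha_0n\kappa\theta/2}\big),$$
*for every $v\in\mathcal V$, fewer than $\kappa$ of the agent's pairs satisfy $|(\widetilde P_i-\widehat P_i)v|>\eta$.*

*Proof.* Every draw but the last updates an active pair, so there are at most $mB+1$ draws.

**Privacy.** We use the accounting from private set cover [18]. Change one sample of pair $i$. Given the earlier draws, this changes only the weights of outcomes with $\sigma_i\ne0$, each by a factor within $e^{\pm\alpha_0}$.

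Let $\pi_t$ be the conditional probability, under the original table, that draw $t$ updates pair $i$. The normalizing constant of draw $t$ grows by a factor of at most $1+(e^{\alpha_0}-1)\pi_t\le e^{2\alpha_0\pi_t}$. Pair $i$ is updated at most $B$ times. So the log likelihood ratio of the whole sequence of draws is at most $\alpha_0B+2\alpha_0\sum_t\pi_t$.

Let $J_t$ count the updates of pair $i$ in the first $t$ draws. Since $1-\pi/2\le e^{-\pi/2}$, the process $2^{-J_t}\exp(\frac12\sum_{t'\le t}\pi_{t'})$ is a supermartingale. By Markov's inequality,
$$\sum_t\pi_t\le2B\log2+2\log(R/\delta)$$
except with probability $\delta/R$. On this event the log likelihood ratio is at most $4\alpha_0(B+\log(R/\delta))=\alpha/R$.

**Accuracy.** Call an update *useful* if $\sigma_i(\widehat P_i-\widetilde P_i)v/H\ge\theta/4$. Given $v$, the coordinates of $\sigma$ are independent. So a draw contains an update that is not useful with probability at most $2me^{-\alpha_0n\theta/4}$.

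By Hoeffding's lemma, a useful update decreases $\mathrm{KL}(\widehat P_i\|\widetilde P_i)$ by at least $\theta^2/4-\theta^2/8=\theta^2/8$. This divergence starts at no more than $\log|\mathcal S|$. Hence every pair stays active as long as all updates are useful.

Suppose all pairs are active and some $v$ has at least $\kappa$ pairs with error above $\eta$. Then some outcome has weight at least $e^{\alpha_0n\kappa\theta/2}$, while the outcomes with $\sigma=0$ have total weight $|\mathcal V|$. The routine therefore stops at this draw with probability at most $|\mathcal V|e^{-\alpha_0n\kappa\theta/2}$. A union bound over the draws finishes the proof. ∎

### Proof of Theorem 5.4

The list $\mathcal V_{r-1}$ is determined by the first $r-1$ rounds. Privacy thus follows from Lemma D.1 and composition.

**Sizes of the lists.** We have $\log|\mathcal V_0|=|\mathcal S|\log|\Gamma|$. For $r\ge1$, each vector has at most $(m|\Gamma|)^{NR\kappa_r}$ successors under $r$-moves, so
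$$\log|\mathcal V_r|\le\log(T+1)+TNR\kappa_r\log(m|\Gamma|).$$
It follows that $\log|\mathcal V_{r-1}|/\kappa_r=\tilde O(HNR|\mathcal S|^{1/R})$ for every $r$. Since $1/\alpha_0=\tilde O(R/(\alpha\theta^2))$, a sample size
$$n=\tilde O\Big(\frac{HNR|\mathcal S|^{1/R}}{\alpha_0\theta}\Big)=\tilde O\Big(\frac{N|\mathcal S|^{1/R}R^5H^7}{\alpha\varepsilon^3}\Big)$$
makes all $NR$ calls to Surrogate succeed with probability at least $1-\beta/2$. Assume that they do.

**The server's iterates lie in every list.** We show by induction on $t\le T$ that $v_t$ is reachable from $0$ in $t$ $r$-moves, for every $1\le r<R$. This is clear for $t=0$. If it holds for $t$, then $v_t$ belongs to all of $\mathcal V_0,\dots,\mathcal V_{R-1}$.

Call pair $i$ *$j$-inaccurate* if $|(\widetilde P_i^j-\widehat P_i)v_t|>\eta$. By Lemma D.1, there are fewer than $N\kappa_j$ such pairs. Fix $r$, and suppose that $i$ is not $j$-inaccurate for any $j\ge r$. By construction, $|u_r(v_t)_i-\widetilde P_i^rv_t|\le2r\eta$. So for every $j>r$,
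$$|u_r(v_t)_i-\widetilde P_i^jv_t|\le2r\eta+2\eta\le2j\eta .$$
The entry is therefore never replaced after stage $r$, and $u_R(v_t)_i=u_r(v_t)_i$. Thus $u_R(v_t)$ and $u_r(v_t)$ differ in at most $\sum_{j\ge r}N\kappa_j\le NR\kappa_r$ entries. The step from $v_t$ to $v_{t+1}$ is an $r$-move, which completes the induction.

**Bounding the error.** Since $\kappa_R=1$, no pair is $R$-inaccurate for any $v_t$. Hence $\|u_R(v_t)-\widehat Pv_t\|_\infty\le(2R+1)\eta$, and $v_{t+1}$ is within $(2R+2)\eta$ of the empirical Bellman update of $v_t$. By contraction,
$$\|Q_R-\widehat Q\|_\infty\le\eta+\|v_T-\widehat V\|_\infty\le\gamma^TH+(2R+3)\eta H\le\varepsilon/2 .$$
Lemma 2.1 with parameters $\varepsilon/2$ and $\beta/2$ completes the proof. ∎
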